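\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
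\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Mean-Field Stochastic Linear-Quadratic Optimal Control Problems:
Hidden Terminal Constraints and Iterated-Logarithmic Convergence of the Perturbation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A weak closed-loop optimal strategy of a (mean-field) stochastic linear-quadratic problem is usually sought by adding
$\e\,\E\int|u|^2ds$ to the cost and letting $\e\to0$. We determine the speed of this procedure for homogeneous problems
with deterministic Lipschitz coefficients and a first-order singularity at the terminal time $T$. This means that the
generalized Riccati equation, with a lowered terminal value, has a regular solution whose effective control weight has
constant rank, and that a transversality condition holds. For constant coefficients and a control-free diffusion, these
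are exactly the problems with optimal controls of energy $O(1/(T-t))$. The noise creates hidden terminal constraints,
which are found by a subspace recursion in $\ell\le n$ steps, $n$ being the state dimension. If $\ell\ge1$, the error of
the feedback gains near $T$ and, for generic initial pairs, the squared error of the controls have the exact order
$1/\log\cdots\log(1/\e)$, with $\ell$ logarithms. The value $\ell=n$ occurs for constant coefficients and a nonnegative
cost. In the same class, penalizing the hidden constraints gives the rate $\e$, and a time-weighted perturbation gives an
algebraic rate without any knowledge of them. Upper bounds are also proved for singularities of any order, when the
coefficients and the Riccati solution are constant and the constraints force the terminal state to vanish.

\medskip
\noindent{\bf Keywords.}
mean-field stochastic differential equation, linear-quadratic optimal control, weak closed-loop strategy,
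perturbation approach, rate of convergence, terminal constraint.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35, 47A52.

\section{Introduction}

Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space carrying a one-dimensional Brownian motion $W$ with
augmented natural filtration $\mathbb F=\{\mathcal F_t\}_{t\ge0}$, and fix $T>0$. An {\it initial pair} $(t,\xi)$ consists of
a time $t\in[0,T)$ and a square-integrable $\mathcal F_t$-measurable random vector $\xi$ in $\R^n$. Consider the
{\it state equation}
\begin{equation}\label{mf-state}
\left\{\begin{aligned}
dX&=\big(AX+\bar A\,\E X+Bu+\bar B\,\E u\big)ds+\big(CX+\bar C\,\E X+Du+\bar D\,\E u\big)dW,\quad s\in[t,T],\\
X(t)&=\xi,
\end{aligned}\right.
\end{equation}
and the {\it cost functional}
\begin{equation}\label{mf-cost}
\begin{aligned}
J(t,\xi;u)={}&\E\ip{GX(T)}{X(T)}+\E\int_t^T\big[\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}\big]ds\\
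&+\ip{\bar G\,\E X(T)}{\E X(T)}+\int_t^T\big[\ip{\bar Q\,\E X}{\E X}+2\ip{\bar S\,\E X}{\E u}+\ip{\bar R\,\E u}{\E u}\big]ds.
\end{aligned}
\end{equation}
The coefficients are deterministic. The weights $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric and may be indefinite.
The control $u$ belongs to the space $\cU[t,T]$ of progressively measurable $\R^m$-valued processes with finite
{\it energy} $\E\int_t^T|u|^2ds$.

\medskip
{\bf Problem (MF-SLQ).} Given $(t,\xi)$, minimize $J(t,\xi;u)$ over $u\in\cU[t,T]$.
\medskip

This problem was introduced by Yong \cite{Yong}. It is {\it open-loop solvable} if a minimizer exists for every initial
pair. By the work of Sun, Li, and Yong \cite{SLY,LSY} and of Sun \cite{Sun}, this can happen although no square-integrable
feedback gain is optimal. The standard method for that situation is the {\it perturbation approach}. One minimizes
$J+\e\,\E\int_t^T|u|^2ds$, whose optimal control has the form
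\begin{equation}\label{mf-feedback}
u_\e=\Theta_\e(X_\e-\E X_\e)+\tilde\Theta_\e\,\E X_\e ,
\end{equation}
with gains given by two Riccati equations. Wang, Sun, and Yong \cite{WSY}, and Sun and Wang \cite{SW} in the mean-field
case, proved that $u_\e$ converges to an optimal control $u^*$ whenever one exists. They used the limits of the gains as a
{\it weak closed-loop optimal strategy}, that is, a feedback which need not be square-integrable up to $T$ but whose outcomes
are optimal controls. Zhang, Yang, and Meng \cite{ZYM} have recently proved the convergence of the controls for problems
with random coefficients and no mean-field terms. These convergence results are qualitative. In the example computed in
\cite[Section 5]{SW} the gains converge at the rate $\e$. The next example behaves differently.

\begin{example}\label{ex-intro}
Let $n=m=T=1$ and
$$dX=u\,ds+\E[X]\,dW,\qquad J(t,\xi;u)=\Var[X(1)].$$
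The perturbed Riccati equations are
$$\dot P_\e=P_\e^2/\e,\quad P_\e(1)=1;\qquad \dot\Pi_\e=\Pi_\e^2/\e-P_\e,\quad \Pi_\e(1)=0,$$
and the gains are $\Theta_\e=-P_\e/\e$, $\tilde\Theta_\e=-\Pi_\e/\e$. With $z=1-s+\e$ and the modified Bessel functions
$I_i,K_i$, one finds
$$\Theta_\e(s)=-\frac1z,\qquad
\tilde\Theta_\e(s)=-\frac{I_0(2\sqrt z)-c_\e K_0(2\sqrt z)}{\sqrt z\,\big[I_1(2\sqrt z)+c_\e K_1(2\sqrt z)\big]},\qquad
c_\e=\frac{I_0(2\sqrt\e)}{K_0(2\sqrt\e)}\sim\frac{2}{\log(1/\e)}.$$
The limit of $\tilde\Theta_\e(s)$ behaves like $-1/(1-s)$ near $s=1$. It therefore steers the mean to zero, although the
mean is not penalized. The perturbed problems detect this constraint only at the rate $1/\log(1/\e)$.
\end{example}

This leads to two questions. {\it How fast does the perturbation approach converge, and which feature of the system decides
its speed? When it is slow, how else can a weak closed-loop optimal strategy be found?}

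We answer them under three assumptions, stated in Section \ref{sec-pre}. The coefficients are Lipschitz (H1). The generalized
Riccati equation has a regular solution, with an effective control weight of constant rank, whose terminal value may lie
below the prescribed one (H2). The controls that cost nothing can move the state directly towards the terminal constraints
(H3). Indefinite weights and control-dependent noise are allowed. For constant coefficients with $D=\bar D=0$, these
assumptions hold if and only if there are optimal controls of energy $O(\E|\xi|^2/(T-t))$ (Proposition \ref{prop-const}).
Write $\log_\ell$ for the $\ell$-fold iterated logarithm. Under (H1)--(H3) we prove the following.
\begin{enumerate}[(i)]
\item The optimal states satisfy terminal constraints that are generated by the diffusion coefficients through a subspace
recursion. The recursion stops after $\ell\le n$ steps, and we call $\ell$ the {\it depth}.
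\item If $\ell\ge1$, the error of the gains at each fixed time close to $T$ has the exact order $1/\log_\ell(1/\e)$. For generic
initial pairs, so does the squared distance from $u_\e$ to the set of all optimal controls
(Theorems \ref{thm-main} and \ref{thm-mf}).
\item If the hidden constraints are added to the terminal cost, the gains converge to the same strategy at the rate $\e$.
If instead the perturbation $\e\,\E\int(T-s)^{-1/2}|u|^2ds$ is used, they converge to a weak closed-loop optimal strategy with
error $O(\e^{\gamma})$, $\gamma=3^{-\ell-1}$. Both estimates are locally uniform on $[0,T)$ (Theorem \ref{thm-fast}).
\end{enumerate}
Thus, to reach a small accuracy $\delta$, the usual procedure needs $1/\e$ to be a tower of $\ell$ exponentials of $1/\delta$.
Large depths are common. The value $\ell=n$ is attained, and $\ell=n-1$ for a generic fully actuated system without
mean-field terms, with control-free diffusion and a terminal cost of rank one (Section \ref{sec-ex}).
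Without (H3) we prove only upper bounds, and only for constant coefficients, a constant Riccati solution, and constraints that
force $X(T)=0$ (Theorem \ref{thm-high}). The rate in the remaining cases is left open.

Several ideas used below are known. Zhang and Xu \cite{ZX} treat irregular stochastic problems by Riccati equations together
with a terminal constraint on the state, and (H2) is in that spirit. Ackermann, Kruse, Petrov, and Popier \cite{AKPP} study
the penalization of a linear terminal constraint for states without diffusion. The obstruction behind Example \ref{ex-intro}
is that a random target can be reached by a drift of finite energy only if its martingale is revealed slowly enough near $T$;
see Bank, Soner, and Vo\ss\ \cite{BSV}. We iterate a truncated form of this condition. Our recursion is the invariant subspace
algorithm of Wonham \cite{Wonham}, applied to the diffusion coefficients in place of the drift. Other invariant subspaces
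describe approximate controllability in Buckdahn, Quincampoix, and Tessitore \cite{BQT}. Rates for vanishing control weights are
known for deterministic cheap control, where they are fractional powers of $\e$ \cite{JO}, and for stochastic tracking \cite{NV}.
To our knowledge, the iterated-logarithmic rates, their description by the depth, and the two remedies in (iii) are new.

Section \ref{sec-pre} contains the assumptions and reduces the mean-field problem to a classical one. The hidden constraints
are derived in Section \ref{sec-hidden}, and the limit strategy is studied in Section \ref{sec-limit}. The main theorems are
proved in Section \ref{sec-rate}. Section \ref{sec-const} treats constant coefficients, and Section \ref{sec-ex} gives examples.

\section{Preliminaries}\label{sec-pre}

We write $M^\top$, $M^\dag$, and $\sR(M)$ for the transpose, the pseudoinverse, and the range of a matrix, and $\mathbb S^n$ for
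the symmetric $n\times n$ matrices. Throughout,
$$\tau=T-s,\qquad \log_0z=z,\qquad \log_{j+1}z=\log(\log_jz).$$
The letters $K,c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not
depend on $\e$, the times, the states, or the controls. A constant $K'$ may also depend on a given $T'<T$. The relation
$f\asymp g$ means that $f/g$ stays between two positive numbers as $\e\to0$, the other arguments being fixed.

We first work without mean-field terms, but with $r$ independent Brownian motions and the filtration they generate.

\medskip
{\bf Problem (SLQ).} Given $(t,x)\in[0,T)\times\R^n$, minimize the functional $J(t,x;u)$ given by the first line of
\eqref{mf-cost}, subject to
$$dX=(AX+Bu)ds+\sum_{k=1}^r(C_kX+D_ku)dW_k,\qquad X(t)=x.$$

Its value is denoted by $V(t,x)$. We stack the $C_k$ and the $D_k$ into $C\in\R^{rn\times n}$ and $D\in\R^{rn\times m}$, and let
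$n\times n$ matrices act blockwise on $\R^{rn}$. For example, $C^\top PD=\sum_kC_k^\top PD_k$. For a state $x$ and a control value
$u$ we write
$$b=Ax+Bu,\qquad \sigma=Cx+Du.$$
The standard estimate $\E\sup_s|X(s)|^2\le K(|x|^2+\E\int_t^T|u|^2ds)$ will be used without comment.

\medskip
\noindent{\bf (H1)} {\it The functions $A,B,C,D,Q,S,R$ are Lipschitz continuous on $[0,T]$.}

\medskip
\noindent{\bf (H2)} {\it There is $P\in C^1([0,T];\mathbb S^n)$ such that, with $\Sigma=R+D^\top PD$ and
$L=B^\top P+D^\top PC+S$,
\begin{equation}\label{GRE}
\dot P+PA+A^\top P+C^\top PC+Q-L^\top\Sigma^\dag L=0,\qquad \Sigma\ge0,\qquad \sR(L)\subseteq\sR(\Sigma).
\end{equation}
Moreover, $\Sigma$ has constant rank on $[0,T]$, and $H\triangleq G-P(T)\ge0$.}

\medskip
If $H=0$, then $P$ is a regular solution of the generalized Riccati equation in the sense of \cite{SLY}. So $H$ measures the
singularity at $T$. If $Q,S,R$ vanish and $G\ge0$, then (H2) holds with $P=0$. In that case the perturbation approach is the
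penalty method for reaching $\ker G$ with least energy.

Under (H1)--(H2), the functions
$$\Theta^\circ=-\Sigma^\dag L,\quad \pi=I-\Sigma^\dag\Sigma,\quad A^\circ=A+B\Theta^\circ,\quad B^\circ=B\pi,\quad
C^\circ=C+D\Theta^\circ,\quad D^\circ=D\pi$$
are Lipschitz. Here $\pi$ is the orthogonal projection onto $\ker\Sigma$, so $\pi\Theta^\circ=0$ and $\Sigma\ge c(I-\pi)$.
It\^o's formula for $\ip{PX}{X}$ gives $J(t,x;u)=\ip{P(t)x}{x}+\cE(t,x;u)$, where
\begin{equation}\label{excess}
\cE(t,x;u)=\E\ip{HX(T)}{X(T)}+\E\int_t^T\ip{\Sigma(u-\Theta^\circ X)}{u-\Theta^\circ X}ds\ge0 .
\end{equation}
The zeros of $\cE$ are the controls of the form $u=\Theta^\circ X+\pi v$ with $X(T)\in\ker H$. If there is a zero, then the zeros
are exactly the optimal controls.

\begin{definition}\label{def-depth}
Put $\cV_{-1}=\R^n$, $\cV_0=\ker H$, and
$$\cV_{j+1}=\big\{x\in\cV_j:\ C^\circ(T)x+D^\circ(T)v\in\cV_j^r\ \hbox{ for some }v\in\R^m\big\},\qquad j\ge0,$$
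where $\cV_j^r\subseteq\R^{rn}$ is the $r$-fold product. The {\it depth} $\ell$ is the least $j\ge0$ with $\cV_{j+1}=\cV_j$.
We set $\cV=\cV_\ell$ and denote by $p_j$ and $p$ the orthogonal projections onto $\cV_j^\perp$ and $\cV^\perp$.
\end{definition}

\noindent{\bf (H3)} \ $\cV+\big\{B^\circ(T)v:\ v\in\R^m,\ D^\circ(T)v\in\cV^r\big\}=\R^n$.

\medskip
We treat the usual perturbation and a weighted one together. Fix $a\in[0,1)$, on which all constants may depend, and put
$$\omega(s)=\tau^{-a},\qquad \|u\|^2=\E\int_t^T\omega|u|^2ds,\qquad \cU_a[t,T]=\{u\in\cU[t,T]:\|u\|<\infty\}.$$
The perturbed problem is to minimize $J+\e\|u\|^2$ over $\cU_a[t,T]$, and its value is denoted by $V_\e$. The usual perturbation is
the case $a=0$.

After the substitution $u=\omega^{-1/2}\tilde u$, the functional $\|u\|^2+\cE/\e$ has bounded coefficients, nonnegative running and
terminal costs, and a uniformly positive control weight. The classical theory (\cite{Bismut}, \cite[Chapter 6]{YZ}) therefore
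gives the following.

\begin{lemma}\label{lem-classical}
Let {\rm(H1)--(H2)} hold. For each $\e>0$ there is a unique solution $N_\e\ge0$ of
\begin{equation}\label{HJB}
-\ip{\dot N_\e x}{x}=\min_{u\in\R^m}\Big\{\omega|u|^2+\frac1\e\ip{\Sigma(u-\Theta^\circ x)}{u-\Theta^\circ x}
+2\ip{N_\e x}{b}+\ip{N_\e\sigma}{\sigma}\Big\},\quad x\in\R^n,
\end{equation}
on $[0,T]$ with $N_\e(T)=H/\e$. The minimum is attained at $u=\Theta_\e(s)x$ for a matrix $\Theta_\e(s)$. The outcome $u_\e$ of this
feedback is the unique optimal control of the perturbed problem, and
$$\ip{N_\e(t)x}{x}=\min_{u\in\cU_a[t,T]}\big\{\|u\|^2+\cE(t,x;u)/\e\big\}.$$
\end{lemma}

In particular, $N_\e$ increases as $\e$ decreases. The function $P_\e=P+\e N_\e$ solves the Riccati equation with control weight
$R+\e\omega I$ and terminal value $G$, and $\Theta_\e$ is its gain. So $\Theta_\e$ can be computed without knowing $P$.
The next lemma collects standard facts on Tikhonov regularization; compare \cite{EHN} and \cite[Theorem 3.1]{SW}.

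\begin{lemma}\label{lem-hilbert}
Let $\cE$ be a nonnegative continuous polynomial of degree at most two on a Hilbert space, with quadratic part $\ip{\cM w}{w}$,
where $\cM$ is self-adjoint. Let $u_\e$ minimize $\|u\|^2+\cE(u)/\e$, with minimum $n_\e$. Then $\cE$ has a zero if and only if
$\sup_\e n_\e<\infty$. In that case let $u^*$ be the zero of least norm, $w=u_\e-u^*$, and $f(\e)=\|u^*\|^2-n_\e$.
Then $f(\e)\to0$, the distance from $u_\e$ to the set of zeros is $\|w\|$, and
\begin{equation}\label{f-id}
f(\e)=\|w\|^2+\frac1\e\ip{\cM w}{w}=-\ip{u^*}{w},\qquad \|w\|^2\ge\frac14\big[f(\e^2)-\e\|u^*\|^2\big].
\end{equation}
\end{lemma}

\begin{proof}
If $n_\e$ is bounded, a weak limit point of $u_\e$ is a zero, by convexity. If there is a zero, then $n_\e\le\|u^*\|^2$,
$\cE(u^*+v)=\ip{\cM v}{v}$ for all $v$, and $u^*\perp\ker\cM$. Hence $w=-\e(\e+\cM)^{-1}u^*\perp\ker\cM$. This gives the identities and
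the statement on the distance. Let $\mu$ be the spectral measure of $\cM$ at $u^*$. It has no mass at $0$, and
$$f(\e)=\int\frac{\e}{\e+z}\,\mu(dz),\qquad \|w\|^2=\int\Big(\frac{\e}{\e+z}\Big)^2\mu(dz).$$
Thus $f(\e)\to0$ and $4\|w\|^2\ge\mu([0,\e])\ge f(\e^2)-\e\|u^*\|^2$.
\end{proof}

We now return to Problem (MF-SLQ). Write $\hat A=A+\bar A$, and similarly for the other coefficients. The {\it associated problem}
is the Problem (SLQ) with state space $\R^{2n}$, control space $\R^{2m}$, $r=2$, and coefficients
$$\mathbf A=\diag(A,\hat A),\qquad \mathbf C_1=\begin{pmatrix}C&0\\0&0\end{pmatrix},\qquad
\mathbf C_2=\begin{pmatrix}0&\hat C\\0&0\end{pmatrix}.$$
The matrices $\mathbf B,\mathbf Q,\mathbf S,\mathbf R,\mathbf G$ are formed like $\mathbf A$, and $\mathbf D_k$ like $\mathbf C_k$.
For $\mathbf P=\diag(P,\Pi)$ we have $\mathbf C^\top\mathbf P\mathbf D=\diag(C^\top PD,\hat C^\top P\hat D)$, and similarly for the other
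products. Hence the Riccati equation of the associated problem preserves block-diagonal matrices, and on them it is the pair of
Riccati equations of Problem (MF-SLQ).

We say that Problem (MF-SLQ) satisfies one of (H1)--(H3) if the associated problem does, with a block-diagonal $\mathbf P$ in (H2).
Its depth is that of the associated problem. Completion of squares \cite{Yong,Sun} shows that the gain of the perturbed associated
problem is $\diag(\Theta_\e,\tilde\Theta_\e)$, with the gains of \eqref{mf-feedback}, and that
\begin{equation}\label{mf-value}
\min_u\big\{J(t,\xi;u)+\e\|u\|^2\big\}=\tr[\mathbf P_\e(t)\Lambda_\xi],\qquad
\Lambda_\xi=\diag\big(\Cov(\xi),\ \E\xi\,(\E\xi)^\top\big).
\end{equation}

\section{Hidden Terminal Constraints}\label{sec-hidden}

In this section we show that a control with small $\cE$ and bounded energy brings the state close to each subspace $\cV_j$.
The relevant time scales are
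$$h_0=\e^{1/(1+a)},\qquad h_{j+1}=\begin{cases}1/\log(1/h_j),&a=0,\\ h_j^{a/(1+a)},&0<a<1.\end{cases}$$
For $a=0$ this means $h_j=1/\log_j(1/\e)$. From now on, $\e$ is so small that $h_0<\dots<h_\ell\le\min\{1,T\}$ and
\begin{equation}\label{scales}
\int_{h_j}^{h_{j+1}}\tau^{-1-a}d\tau\ge\frac12\,h_{j+1}^{-1-a},\qquad 0\le j<\ell .
\end{equation}
This is possible because the integral is asymptotic to $1/h_{j+1}$ if $a=0$, and to $h_{j+1}^{-1-a}/a$ if $a>0$.

\begin{proposition}\label{prop-cascade}
Let {\rm(H1)--(H2)} hold. For every $(t,x)$, every $u\in\cU_a[t,T]$, and $0\le j\le\ell$,
\begin{equation}\label{cascade}
\E|p_jX(s)|^2\le K\tau^{1+a}\big[\,|x|^2+\|u\|^2+\cE(t,x;u)/\e\,\big],\qquad t\le s\le T-h_j .
\end{equation}
\end{proposition}

\begin{proof}
By homogeneity we may assume that the bracket is at most $1$. Then $\sup_s\E|X(s)|^2\le K$. Since $\omega$ is integrable, also
$\E\int_t^T\omega|b|^2ds\le K$. For $s\le s'\le T$ we have $X(s)=\E[X(s')-\int_s^{s'}b\,|\,\mathcal F_s]$. The Cauchy--Schwarz inequality
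then gives
\begin{equation}\label{backward}
\E|p_jX(s)|^2\le2\,\E|p_jX(s')|^2+K\tau^{1+a}.
\end{equation}
As $\E|p_0X(T)|^2\le K\,\E\ip{HX(T)}{X(T)}\le K\e=Kh_0^{1+a}$, this proves \eqref{cascade} for $j=0$.

Suppose that \eqref{cascade} holds for some $j<\ell$. We may assume $t\le T-h_{j+1}$. The function $\psi=(1+a)\tau^{-1-a}$ satisfies
$\dot\psi=\psi^2/\omega$. Therefore
$$\dot\psi\,|p_jX|^2+2\psi\ip{p_jX}{b}\ge-\omega|b|^2 .$$
Apply It\^o's formula to $\psi|p_jX|^2$ on $[t,T-h_j]$. By the induction hypothesis, $\psi\,\E|p_jX|^2\le K$ on this interval. We obtain
\begin{equation}\label{hardy}
\E\int_t^{T-h_j}\psi\,\big(|p_jX|^2+|p_j\sigma|^2\big)ds\le K .
\end{equation}
Next, $\sigma=C^\circ X+D^\circ u+D(I-\pi)(u-\Theta^\circ X)$. Thus $\sigma=C^\circ(T)X+D^\circ(T)u+\zeta$, where
$$|\zeta|\le K\tau(|X|+|u|)+K|\Sigma^{1/2}(u-\Theta^\circ X)|,\qquad
\E\int_t^{T-h_j}\psi|\zeta|^2ds\le K+K\e h_j^{-1-a}\le K .$$
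By Definition \ref{def-depth}, $p_{j+1}y=0$ whenever $p_jy=0$ and $p_j[C^\circ(T)y+D^\circ(T)v]=0$. All these maps are linear in $(y,v)$, so
$$|p_{j+1}y|\le K|p_jy|+K\big|p_j[C^\circ(T)y+D^\circ(T)v]\big|,\qquad (y,v)\in\R^n\times\R^m .$$
Together with \eqref{hardy}, this yields $\int_t^{T-h_j}\psi\,\E|p_{j+1}X|^2ds\le K$. By \eqref{scales}, there is
$s'\in[T-h_{j+1},T-h_j]$ with $\E|p_{j+1}X(s')|^2\le Kh_{j+1}^{1+a}$. Now \eqref{backward}, with $j+1$ in place of $j$, completes the induction.
\end{proof}

Taking $a=0$ and letting first $\e\to0$ and then $s\to T$, we obtain the hidden constraints.

\begin{corollary}\label{cor-hidden}
Let {\rm(H1)--(H2)} hold. If $u\in\cU[t,T]$ and $\cE(t,x;u)=0$, then $X(T)\in\cV$ almost surely.
\end{corollary}

\begin{remark}
The same proof applies to $\mathbf X=(X-\E X,\E X)$ and $\mathbf u=(u-\E u,\E u)$ for a solution of \eqref{mf-state}.
Indeed, the diffusion coefficient of $\mathbf X$ is $\sigma_1+\sigma_2$, with $\sigma_k=\mathbf C_k\mathbf X+\mathbf D_k\mathbf u$.
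Since $\sigma_1$ is centered and $\sigma_2$ is deterministic, their cross terms have zero expectation.
\end{remark}

\section{The Weak Closed-Loop Optimal Strategy}\label{sec-limit}

We now construct the limit feedback and estimate it up to the terminal time. The first lemma does not use (H3).

\begin{lemma}\label{lem-limit}
Let {\rm(H1)--(H2)} hold, and suppose that $N_\e$ is bounded uniformly in $\e$ on $[0,T']$ for each $T'<T$.
Then $N_\e\to N$ and $\Theta_\e\to\Theta^*$ locally uniformly on $[0,T)$. With $\Delta=N-N_\e\ge0$,
\begin{equation}\label{gain-upper}
|\Theta_\e(s)-\Theta^*(s)|\le K'\big(\e+|\Delta(s)|\big),\qquad s\in[0,T'].
\end{equation}
The function $N$ is of class $C^1$ on $[0,T)$, and
\begin{equation}\label{lyap}
\dot N+N(A+B\Theta^*)+(A+B\Theta^*)^\top N+(C+D\Theta^*)^\top N(C+D\Theta^*)+\omega\,\Theta^{*\top}\Theta^*=0 .
\end{equation}
For each $(t,x)$, the functional $\cE(t,x;\cdot)$ has a zero $u^*$ of least norm in $\cU_a[t,T]$. With $X^*$ its state,
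$u^*=\Theta^*X^*$ and $\|u^*\|^2=\ip{N(t)x}{x}$. In particular, $\Theta^*$ is a weak closed-loop optimal strategy.
\end{lemma}

\begin{proof}
The pointwise limit $N$ exists by monotonicity. Define $u=\Theta^*(s)x$ as the minimizer of
\begin{equation}\label{limit-min}
\omega|u|^2+2\ip{Nx}{b}+\ip{N\sigma}{\sigma}\qquad\hbox{over }u\in\Theta^\circ x+\ker\Sigma .
\end{equation}
The first-order condition is
\begin{equation}\label{stationary}
\pi g=0,\qquad g\triangleq\omega u+B^\top Nx+D^\top N\sigma .
\end{equation}
Let $u'=\Theta_\e(s)x$, and define $g'$ like $g$, with $u'$ and $N_\e$ in place of $u$ and $N$. Comparison with the control value
$\Theta^\circ x$ in \eqref{HJB} and \eqref{limit-min} shows that $|u|+|u'|\le K'|x|$ on $[0,T']$. The first-order condition in \eqref{HJB}
is $\e g'+\Sigma(u'-\Theta^\circ x)=0$. Hence $\pi g'=0$ and
$$|(I-\pi)(u'-u)|=|(I-\pi)(u'-\Theta^\circ x)|\le K'\e|x| .$$
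Subtracting $\pi g=0$ from $\pi g'=0$ gives
\begin{equation}\label{gain-id}
\pi(\omega I+D^\top N_\e D)(\Theta_\e-\Theta^*)x=B^{\circ\top}\Delta x+D^{\circ\top}\Delta\,(C+D\Theta^*)x .
\end{equation}
Taking the inner product with $\pi(u'-u)$, we obtain \eqref{gain-upper}.

At its minimizer, the term of \eqref{HJB} that contains $1/\e$ is at most $K'\e|x|^2$. Dominated convergence in the integrated form of
\eqref{HJB} therefore gives the integrated form of \eqref{lyap}. So $N$ is continuous, and the convergence is locally uniform by Dini's
theorem and \eqref{gain-upper}. Then $\Theta^*$ is continuous and $N$ is $C^1$. By Lemma \ref{lem-hilbert}, $u^*$ exists,
$\|u^*\|^2=\ip{N(t)x}{x}$, and $u_\e\to u^*$. Passing to the limit in $u_\e=\Theta_\e X_\e$ gives $u^*=\Theta^*X^*$.
\end{proof}

\begin{remark}
Local convergence of the gains is asserted in \cite[Section 4]{SW} under open-loop solvability alone. Some further hypothesis is needed.
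For $dX=\mathbf 1_{[0,1/2]}u\,ds$ and $J=\E|X(1)|^2$, the gains equal $-1/(\e+1/2-s)$ on $[0,1/2]$ and are unbounded in $L^2$ near $1/2$.
We do not use that assertion.
\end{remark}

The natural norm near the terminal time, on $\R^n$ and on $\R^{rn}$, is
$$[x]_s=|x|+\frac{|px|}{T-s}.$$
We omit the subscript when it is the current time $s$. Note that $\tau[x]\le K|x|$.
Under (H3) there is a matrix $F_1$ such that
\begin{equation}\label{F1}
F_1=F_1p,\qquad pB^\circ(T)F_1=p,\qquad pD^\circ(T)F_1=0 .
\end{equation}
Since $\cV_{\ell+1}=\cV$, there is a matrix $F$ with $[C^\circ(T)+D^\circ(T)F]\cV\subseteq\cV^r$. Put $F_0=F-F_1[A^\circ(T)+B^\circ(T)F]$.
At $s=T$, both $p(A^\circ+B^\circ F_0)$ and $p(C^\circ+D^\circ F_0)$ vanish on $\cV$. By Lipschitz continuity,
\begin{equation}\label{F0}
\big[(A^\circ+B^\circ F_0)x\big]+\big[(C^\circ+D^\circ F_0)x\big]\le K[x],\qquad s<T,\ x\in\R^n .
\end{equation}

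\begin{lemma}\label{lem-N}
Let {\rm(H1)--(H3)} hold. Then the hypothesis of Lemma \ref{lem-limit} is satisfied, and $M=N/\omega$ obeys
\begin{gather}
|\ip{Mx}{y}|\le K\tau[x][y],\qquad \tau[x]^2\le K\big(\ip{Mx}{x}+\tau|x|^2\big),\label{M-bounds}\\
c[x]\le|x|+|Mx|\le K[x].\label{M-equiv}
\end{gather}
\end{lemma}

\begin{proof}
Consider the feedback $u=\Theta^\circ x+\pi(F_0x-F_1x/\tau)$. By \eqref{F1} and \eqref{F0},
$$|u|+|b|+|\sigma|\le K[x],\qquad pb=-px/\tau+O(\tau[x]),\qquad p\sigma=O(\tau[x]).$$
Let $\phi(s,x)=\tau^{-1-a}|px|^2+\tau^{1-a}|x|^2$. Along the closed-loop system, the drift of $\phi(s,X(s))$ equals
$$-(1-a)\,\omega\,\big(|pX|^2/\tau^2+|X|^2\big)+O\big(\omega\tau[X]^2\big).$$
This is at most $-c\,\omega|u|^2$ on some interval $[T_1,T)$. For $T_1\le t\le s<T$ we get
$$\E\phi(s,X(s))+c\,\E\int_t^s\omega|u|^2\le\phi(t,x).$$
Thus $u\in\cU_a[t,T]$ and $pX(T)=0$. So $u$ is a zero of $\cE$, and $\|u\|^2\le K(T-t)^{1-a}[x]_t^2$. If $t<T_1$, the same bound is
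obtained by using $u=\Theta^\circ X$ up to time $T_1$. Hence Lemma \ref{lem-limit} applies and $\ip{Mx}{x}\le K\tau[x]^2$.
As $M\ge0$, the first estimate in \eqref{M-bounds} follows.

By Corollary \ref{cor-hidden}, $p\,\E X^*(T)=0$. Integrating the equation for $\E X^*$ from the initial pair $(s,x)$ gives
$$|px|\le K\tau|x|+K\int_s^T|\E u^*|\le K\tau|x|+K\tau^{(1+a)/2}\|u^*\| .$$
This is the second estimate in \eqref{M-bounds}. The first one implies $|Mx|\le K[x]$, and also
$$\ip{Mx}{x}=\ip{Mx}{px}+\ip{Mx}{x-px}\le\tau[x]\big(|Mx|+K|x|\big).$$
Inserting this into the second one proves \eqref{M-equiv}.
\end{proof}

The next result says that $\Theta^*$ is $O(1/\tau)$, while its outcomes stay bounded in mean square.

\begin{proposition}\label{prop-reg}
Let {\rm(H1)--(H3)} hold. Then
\begin{equation}\label{pointwise}
|\Theta^*x|+\big[(C+D\Theta^*)x\big]\le K[x],\qquad s<T,\ x\in\R^n .
\end{equation}
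For an initial pair $(t,x)$, put $Y=NX^*$, $Z=N(CX^*+Du^*)$, and $g=\omega u^*+B^\top Y+D^\top Z$. On $[t,T)$ we have $\pi g=0$ and
\begin{gather}
dY=-\big(A^\top Y+C^\top Z+\Theta^{\circ\top}g\big)ds+\sum_kZ_kdW_k,\label{adjoint}\\
|Y|+|Z|+|g|\le K\omega[X^*],\qquad \E[X^*(s)]_s^2\le K[x]_t^2 .\label{moment}
\end{gather}
\end{proposition}

\begin{proof}
Let $u=\Theta^*x$ and $u_0=\Theta^\circ x+\pi F_0x$, with diffusion coefficients $\sigma$ and $\sigma_0$. By \eqref{F0}, $[\sigma_0]\le K[x]$.
Comparing $u$ with $u_0$ in \eqref{limit-min} and using Lemma \ref{lem-N}, we find $|u|^2\le K[x]|u|+K[x]^2$. Hence
$|u|+|\sigma|\le K[x]$.

It remains to bound $|p\sigma|/\tau$. Since $u-u_0\in\ker\Sigma$, we have $\sigma=\sigma_0+D^\circ(u-u_0)$. Let $v$ be the orthogonal projection
of $u-u_0$ onto the orthogonal complement of $\ker(pD^\circ(T))$. Then
$$|v|\le K|pD^\circ(T)(u-u_0)|\le K\tau\big([\sigma]+[x]\big).$$
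The vector $\sigma'=\sigma-D^\circ v=\sigma_0+D^\circ(u-u_0-v)$ satisfies $[\sigma']\le K[x]$, because $pD^\circ(T)(u-u_0-v)=0$.
By \eqref{stationary}, $D^{\circ\top}M\sigma=-\pi(u+B^\top Mx)=O([x])$. Therefore
$$\ip{M\sigma}{\sigma}=\ip{M\sigma}{\sigma'}+\ip{D^{\circ\top}M\sigma}{v}\le K\tau[x]\big([\sigma]+[x]\big).$$
The second estimate in \eqref{M-bounds} now gives $[\sigma]^2\le K[x]([\sigma]+[x])$, and \eqref{pointwise} follows.

By \eqref{lyap}, the drift of $Y$ is $-(A^\top Y+C^\top Z+\Theta^{*\top}g)$. Since $\pi g=0$ and $\sR(\Theta^*-\Theta^\circ)\subseteq\ker\Sigma$,
we have $\Theta^{*\top}g=\Theta^{\circ\top}g$. This proves \eqref{adjoint}. The first estimate in \eqref{moment} follows from \eqref{M-equiv}
and \eqref{pointwise}. Thus $\tilde Y=MX^*=\tau^aY$ has drift $-a\tilde Y/\tau+O([X^*])$ and diffusion coefficient $O([X^*])$.
The coefficients of $X^*$ are also $O([X^*])$. By \eqref{M-equiv},
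$$\frac{d}{ds}\E\big(|X^*|^2+|\tilde Y|^2\big)\le K\,\E[X^*]^2\le K\,\E\big(|X^*|^2+|\tilde Y|^2\big).$$
Gronwall's inequality and \eqref{M-equiv} complete the proof.
\end{proof}

\section{Rates of Convergence}\label{sec-rate}

By Lemmas \ref{lem-hilbert} and \ref{lem-limit}, the errors of the controls and of the gains are governed by $\Delta=N-N_\e$.
We bound it first from above and then from below.

\begin{proposition}\label{prop-upper}
Let {\rm(H1)--(H3)} hold and $a\in[0,1)$. Then
\begin{equation}\label{upper}
\ip{\Delta(t)x}{x}\le Kh_\ell^{1-a}[x]_t^2,\qquad t<T,\ x\in\R^n .
\end{equation}
\end{proposition}

\begin{proof}
Put $h=h_\ell$ and $s_0=T-h$. If $t\ge s_0$, the claim follows from $\Delta\le N$ and \eqref{M-bounds}. Let $t<s_0$.
Let $w=u_\e-u^*$, and let $X^w$ be the state for the initial pair $(t,0)$ and the control $w$. By \eqref{f-id},
$$f\triangleq\ip{\Delta(t)x}{x}=\|w\|^2+\frac1\e\cE(t,0;w)=-\E\int_t^T\omega\ip{u^*}{w}ds .$$
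Applying It\^o's formula to $\ip{Y}{X^w}$ on $[t,s_0]$ and using \eqref{adjoint}, we obtain
$$f=\E\ip{Y(s_0)}{X^w(s_0)}-\E\int_t^{s_0}\ip{g}{w-\Theta^\circ X^w}ds-\E\int_{s_0}^T\omega\ip{u^*}{w}ds .$$
We claim that each of the three terms is at most $Kh^{(1-a)/2}[x]_t\sqrt f$. This implies \eqref{upper}.

For the first term, Proposition \ref{prop-cascade} gives $\E[X^w(s_0)]_{s_0}^2\le Kh^{a-1}f$. By \eqref{M-bounds},
$$|\ip{Y(s_0)}{X^w(s_0)}|\le Kh^{1-a}[X^*(s_0)]_{s_0}[X^w(s_0)]_{s_0},$$
and the claim follows from \eqref{moment}. In the second term we may insert $I-\pi$, because $\pi g=0$. We have
$$\E\int_t^{s_0}|g|^2ds\le Kh^{-a}[x]_t^2,\qquad \E\int_t^T\big|(I-\pi)(w-\Theta^\circ X^w)\big|^2ds\le K\e f ,$$
and $\e h^{-a}\le h\le h^{1-a}$. For the third term, \eqref{pointwise} and \eqref{moment} give
$\E\int_{s_0}^T\omega|u^*|^2ds\le Kh^{1-a}[x]_t^2$, while $\|w\|^2\le f$.
\end{proof}

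For the lower bound we take $a=0$. The following lemma shows that each step of the recursion replaces the effective penalty by at most
a multiple of its logarithm.

\begin{lemma}\label{lem-slow}
Let {\rm(H1)--(H3)} hold and $a=0$. For $0\le j\le\ell$,
$$\ip{N_\e(s)x}{x}\le\frac{K|x|^2}{\tau+h_j},\qquad s<T,\ x\in\cV_{j-1}.$$
\end{lemma}

\begin{proof}
By \eqref{M-bounds}, $N_\e\le N\le(K/\tau)I$. So it suffices to prove the bound $K|x|^2/h_j$. For $j=0$ it follows by using the feedback
$\Theta^\circ$ in Lemma \ref{lem-classical}.

Suppose that the lemma holds for some $j<\ell$, and let $x\in\cV_j$ be a unit vector. By Definition \ref{def-depth} there is $v$ with
$|v|\le K$ and $C^\circ(T)x+D^\circ(T)v\in\cV_{j-1}^r$; for $j=0$ take $v=0$. Replace $v$ by $v-F_1[A^\circ(T)x+B^\circ(T)v]$.
By \eqref{F1}, this preserves the inclusion and achieves $A^\circ(T)x+B^\circ(T)v\in\cV$.

Insert $u=\Theta^\circ(s)x+\pi(s)v$ into \eqref{HJB}. The term that contains $1/\e$ vanishes. We have $[b]\le K$, so that
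$|\ip{N_\e x}{b}|\le K\tau[x][b]\le K$. Moreover, $\sigma$ differs by $O(\tau)$ from a bounded element of $\cV_{j-1}^r$. The induction
hypothesis gives
$$-\ip{\dot N_\e x}{x}\le K+\frac{K}{\tau+h_j}\le\frac{K}{\tau+h_j}.$$
Since $N_\e(T)x=Hx/\e=0$, integration yields $\ip{N_\e(s)x}{x}\le K\log(1+T/h_j)\le K/h_{j+1}$.
\end{proof}

\begin{proposition}\label{prop-lower}
Let {\rm(H1)--(H3)} hold, $a=0$, and $\ell\ge1$. Fix a unit vector $e\in\cV_{\ell-1}\cap\cV^\perp$. There are nonzero vectors
$\lambda_t\in\R^n$, $t\in[0,T)$, independent of $\e$, such that $\ip{\lambda_t}{e}\ge c[e]_t$ for $t$ close to $T$ and
\begin{equation}\label{lower}
\ip{\Delta(t)x}{x}\ge c\,h_\ell\,\frac{\ip{\lambda_t}{x}^4}{[x]_t^2},\qquad t\le T-h_\ell,\ x\ne0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Phi(s,t)$ be the transition matrix of $A+B\Theta^*$ on $[0,T)$, so that $\E Y(s)=N(s)\Phi(s,t)x$. By \eqref{adjoint} and
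\eqref{moment}, both $\E Y$ and its derivative are bounded by $K[x]_t$. Hence we can define $\lambda_t$ by
$\ip{\lambda_t}{x}=\lim_{s\to T}\ip{e}{\E Y(s)}$, and
\begin{equation}\label{lambda}
|\ip{\lambda_t}{x}|\le K[x]_t,\qquad \big|\ip{\lambda_t}{x}-\ip{e}{\E Y(s)}\big|\le K\tau[x]_t .
\end{equation}
Take $x=e$ and $s=t$, and note that $[e]_t=1+1/(T-t)$. With \eqref{M-bounds} we get $\ip{\lambda_t}{e}\ge c[e]_t-K$.
This proves the assertion for $t$ close to $T$. Since $\lambda_t=\Phi(t',t)^\top\lambda_{t'}$ for $t<t'<T$, no $\lambda_t$ vanishes.

Let $\rho\in(0,1]$, $s_0=T-\rho h_\ell$, and $y=\E X^*(s_0)$. Then $[y]_{s_0}\le K[x]_t$. Use $u^*$ on $[t,s_0]$ and the feedback $\Theta_\e$
afterwards. Lemma \ref{lem-classical} gives
$$\ip{N_\e(t)x}{x}\le\E\int_t^{s_0}|u^*|^2ds+\E\ip{N_\e(s_0)X^*(s_0)}{X^*(s_0)} .$$
By \eqref{lyap}, equality holds when $N_\e$ is replaced by $N$. Subtract, and use Jensen's inequality, the Cauchy--Schwarz inequality, and
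$\ip{\Delta(s_0)e}{e}\le K/(\rho h_\ell)$. The result is
\begin{equation}\label{lower-1}
\ip{\Delta(t)x}{x}\ge\ip{\Delta(s_0)y}{y}\ge c\rho h_\ell\ip{\Delta(s_0)e}{y}^2 .
\end{equation}
Now $\ip{\Delta(s_0)e}{y}=\ip{e}{\E Y(s_0)}-\ip{N_\e(s_0)e}{y}$. By Lemma \ref{lem-slow} and \eqref{M-bounds},
$$\ip{N_\e(s_0)e}{y}^2\le\ip{N_\e(s_0)e}{e}\ip{N(s_0)y}{y}\le\frac K{h_\ell}\,\rho h_\ell\,[x]_t^2 .$$
Together with \eqref{lambda}, this gives $|\ip{\Delta(s_0)e}{y}-\ip{\lambda_t}{x}|\le K_1\sqrt\rho\,[x]_t$, with $K_1$ independent of $\rho$.
We may assume $\ip{\lambda_t}{x}\ne0$. Choose $\sqrt\rho=|\ip{\lambda_t}{x}|/(2K_1[x]_t)$, which is at most $1$ after enlarging $K_1$.
Then \eqref{lower-1} implies \eqref{lower}.
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm-main}
Let {\rm(H1)--(H3)} hold, with depth $\ell\ge1$, and consider the usual perturbation $(a=0)$. Then Problem {\rm(SLQ)} is open-loop solvable,
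$\Theta^*=\lim\Theta_\e$ is a weak closed-loop optimal strategy, and the following hold.
\begin{enumerate}[\rm(i)]
\item There is $T_0<T$ such that, for every $T'\in[T_0,T)$ and all sufficiently small $\e$,
$$\frac{1}{\log_\ell(1/\e)}\le\min_{T_0\le s\le T'}|\Theta_\e(s)-\Theta^*(s)|\le\max_{0\le s\le T'}|\Theta_\e(s)-\Theta^*(s)|
\le\frac{K'}{\log_\ell(1/\e)} .$$
\item For every $t\in[0,T)$ and every $x$ outside the hyperplane $\lambda_t^\perp$,
$$\E\int_t^T|u_\e-u^*|^2ds\ \asymp\ \E\int_t^T|u^*|^2ds-\frac{V_\e(t,x)-V(t,x)}{\e}\ \asymp\ \frac1{\log_\ell(1/\e)} .$$
The upper bounds by a multiple of $1/\log_\ell(1/\e)$ hold for all $x$. The first quantity is also the squared distance from $u_\e$ to the set
of all optimal controls.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertions follow from Lemmas \ref{lem-limit} and \ref{lem-N}. Recall that $h_\ell=1/\log_\ell(1/\e)$.

(i) The upper bound follows from \eqref{gain-upper} and \eqref{upper}. For the lower bound, let $s\le T-h_\ell$ be close to $T$.
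Put $x=e$ in \eqref{gain-id} and take the inner product with $F_1e$. Since $|N_\e|\le K/\tau$, the left-hand side is at most
$K[e]\,|\Theta_\e-\Theta^*|$. The right-hand side equals
$$\ip{\Delta e}{e}+\ip{\Delta e}{B^\circ F_1e-e}+\ip{\Delta(C+D\Theta^*)e}{D^\circ F_1e}.$$
By Proposition \ref{prop-lower}, the first term is at least $ch_\ell[e]^2$. By \eqref{F1}, $[B^\circ F_1e-e]+[D^\circ F_1e]\le K$.
So \eqref{upper}, \eqref{pointwise}, and the Cauchy--Schwarz inequality bound the other two terms in absolute value by $Kh_\ell[e]$. Hence
$$|\Theta_\e(s)-\Theta^*(s)|\ge h_\ell\big(c[e]_s-K\big).$$
As $[e]_s\to\infty$ for $s\to T$, this is at least $h_\ell$ once $s\ge T_0$, for a suitable $T_0<T$.

(ii) The middle quantity is $f(\e)=\ip{\Delta(t)x}{x}$. Its bounds are \eqref{upper} and \eqref{lower}. For $\ell\ge1$ and small $\e$ we have
$\log_\ell(1/\e^2)\le2\log_\ell(1/\e)$ and $\e=o(h_\ell)$. The remaining assertions therefore follow from Lemma \ref{lem-hilbert}.
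\end{proof}

\begin{remark}
The slow convergence reflects the spectrum of the cost functional. In the situation of (ii), the proof of Lemma \ref{lem-hilbert} shows that
$\mu([0,\e])$ is at least a positive multiple of $1/\log_\ell(1/\e)$. Gradient descent in $\cU[t,T]$, started at $0$ with a fixed step, has
squared error $\int(1-\eta z)^{2k}\mu(dz)$ after $k$ steps, for some $\eta>0$. For large $k$ this is at least a positive multiple of $1/\log_\ell k$.
\end{remark}

There are two ways to remove the logarithms. The first keeps the limit but requires the subspace $\cV$. The second may change the limit, and
requires neither $\cV$ nor $P$.

\begin{theorem}\label{thm-fast}
Let {\rm(H1)--(H3)} hold, let $t\le T'<T$, and let $\e$ be small.
\begin{enumerate}[\rm(i)]
\item Let $a=0$. Replacing $G$ by $G+p$ changes neither the optimal controls nor $u^*$ and $\Theta^*$. After this replacement, and also without
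it if $\ell=0$,
$$\max_{[0,T']}|\Theta_\e-\Theta^*|\le K'\e,\qquad \E\int_t^T|u_\e-u^*|^2ds\le K'\e|x|^2 .$$
\item Let $0<a<1$, so that the perturbation is $\e\,\E\int_t^T(T-s)^{-a}|u|^2ds$. Then $\Theta_\e$ converges to a weak closed-loop optimal strategy
$\Theta^*$, which depends on $a$, and
$$\max_{[0,T']}|\Theta_\e-\Theta^*|\le K'\e^\gamma,\qquad \E\int_t^T|u_\e-u^*|^2ds\le K'\e^\gamma|x|^2,\qquad
\gamma=\frac{1-a}{1+a}\Big(\frac a{1+a}\Big)^\ell .$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The new problem satisfies (H2) with the same $P$ and with $H+p$ in place of $H$. Since $\ker(H+p)=\cV$, it has depth $0$ and the same
subspace $\cV$. So it satisfies (H3). By Corollary \ref{cor-hidden}, the zeros of $\cE$ are unchanged. Hence so are $u^*$ and $N$, and by
\eqref{limit-min} so is $\Theta^*$. Now apply \eqref{upper} with $h_0=\e$, together with \eqref{gain-upper} and \eqref{f-id}.

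(ii) Use Lemmas \ref{lem-limit} and \ref{lem-N} and the same three estimates, noting that $h_\ell^{1-a}=\e^\gamma$.
\end{proof}

Finally, we transfer these results to the mean-field problem.

\begin{theorem}\label{thm-mf}
Let Problem {\rm(MF-SLQ)} satisfy {\rm(H1)--(H3)}. Then it is open-loop solvable, and $\ell\le n$. Theorem \ref{thm-main} (if $\ell\ge1$) and
Theorem \ref{thm-fast} hold for its controls, its values, and its gains $\diag(\Theta_\e,\tilde\Theta_\e)$, with the following changes.
The number $|x|^2$ is replaced by $\E|\xi|^2$. The condition $x\notin\lambda_t^\perp$ is replaced by $\ip{\Lambda_\xi\lambda_t}{\lambda_t}>0$, which
holds if $\Cov(\xi)>0$ and $\E\xi$ lies outside a proper subspace depending on $t$. In Theorem \ref{thm-fast}{\rm(i)}, $p=\diag(p',p'')$, and the
term added to the cost is
$$\E\big|p'\big(X(T)-\E X(T)\big)\big|^2+\big|p''\,\E X(T)\big|^2 .$$
\end{theorem}

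\begin{proof}
Because of the block structure, $\cV_j=\cV_j'\times\cV_j''$. Let $C^\circ,D^\circ$ be the upper left blocks of $\mathbf C_1^\circ(T),\mathbf D_1^\circ(T)$,
and let $\hat C^\circ,\hat D^\circ$ be the upper right blocks of $\mathbf C_2^\circ(T),\mathbf D_2^\circ(T)$. Then
\begin{equation}\label{mf-rec}
\cV'_{j+1}=\{x\in\cV_j':C^\circ x\in\cV_j'+\sR(D^\circ)\},\qquad
\cV''_{j+1}=\{x\in\cV_j'':\hat C^\circ x\in\cV_j'+\sR(\hat D^\circ)\}.
\end{equation}
The first sequence is constant if $\cV_0'=\R^n$. Otherwise it starts in dimension at most $n-1$ and decreases strictly until it becomes constant.
So it is constant for $j\ge n-1$, and the second sequence is constant for $j\ge n$. Thus $\ell\le n$.

The gains are those of the associated problem, so their estimates need no further proof. By \eqref{mf-value} and $\mathbf P_\e\ge\mathbf P$, the
functional $J(t,\xi;\cdot)-\tr[\mathbf P(t)\Lambda_\xi]$ is nonnegative on $\cU[t,T]$. Lemma \ref{lem-hilbert} applies to it on $\cU_a[t,T]$, with the
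bounded family $n_\e=\tr[N_\e(t)\Lambda_\xi]$. Hence $u_\e$ converges to an optimal control $u^*$. Passing to the limit in \eqref{mf-feedback} shows
that $u^*$ is the outcome of the limit gains. Write $\Lambda_\xi=\sum_ix_ix_i^\top$. Then
$$f(\e)=\sum_i\ip{\Delta(t)x_i}{x_i},\qquad \sum_i|x_i|^2=\E|\xi|^2,\qquad \sum_i\ip{\lambda_t}{x_i}^2=\ip{\Lambda_\xi\lambda_t}{\lambda_t}.$$
The estimates for the controls and the values follow from \eqref{upper}, \eqref{lower}, and \eqref{f-id} as before.
\end{proof}

\section{Constant Coefficients}\label{sec-const}

We first show that, for constant coefficients and a control-free diffusion, (H2) and (H3) are equivalent to a bound on the energy of optimal controls.

\begin{proposition}\label{prop-const}
Let the coefficients of Problem {\rm(MF-SLQ)} be constant, with $D=\bar D=0$. Suppose that every initial pair has an optimal control of energy at most
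$k(t)\,\E|\xi|^2$, where $k$ is locally bounded on $[0,T)$.
\begin{enumerate}[\rm(i)]
\item Assumption {\rm(H2)} holds, with a $\mathbf P$ for which $\cE(t,x;\cdot)$ has a zero for every $(t,x)$.
\item If $k(t)\le K/(T-t)$, then {\rm(H3)} holds.
\item If $\cV=\{0\}$, then $\mathbf P$ is constant.
\end{enumerate}
Conversely, {\rm(H2)} and {\rm(H3)} imply the existence of optimal controls with $k(t)=K/(T-t)$.
\end{proposition}

\begin{proof}
We work with the associated problem and $a=0$, and drop the boldface.

(i) Open-loop solvability implies that $J$ is convex in $u$. The perturbed cost is then uniformly convex, so its Riccati equation has a solution
$P_\e$, with $R+\e I>0$, for which \eqref{mf-value} holds; see \cite{Sun} or \cite[Theorem 2.5]{SW}. In particular $R\ge0$.
For $t>0$ we may take $\xi=x'W(t)/\sqrt t+x''$ with arbitrary $x',x''\in\R^n$. It follows that $P_\e$ decreases to a block-diagonal limit $P$ with
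$0\le P_\e-P\le\e kI$ on $(0,T)$. By continuity of the $P_\e$, we get $|P_\e-P|\le K'\e$ on $[0,T']$.

Let $L_\e=B^\top P_\e+S$, and let $\pi$ project onto $\ker R$. Then
$$\dot P_\e+P_\e A+A^\top P_\e+C^\top P_\e C+Q=L_\e^\top\big(\pi/\e+R^\dag+O(\e)\big)L_\e .$$
Integration gives $\int_0^{T'}|\pi L_\e|^2ds\le K'\e$, so $\pi L=0$. But then $|\pi L_\e|\le K'\e$, and the term that contains $\pi/\e$ tends to zero.
Thus $P$ solves \eqref{GRE} on $[0,T)$, with $\Sigma=R$.

Since $P\le P_1$, there is a number $K_0$ with $U=K_0I-P\ge0$. By \eqref{GRE}, $\frac d{ds}\tr U\le K(1+\tr U)$. So $P$ is bounded and extends to a
$C^1$ solution on $[0,T]$, with $P(T)\le P_1(T)=G$. This proves (H2). The zeros exist by Lemma \ref{lem-hilbert}, because $N_\e=(P_\e-P)/\e$ is locally bounded.

(ii) Let $y$ be orthogonal to $\cV+\sR(B^\circ)$, and let $X^*$ start from $(t,y)$ with $t>0$. The energy bound gives $\int_t^T|\E u^*|ds\le K|y|$, and hence
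$|\E X^*|\le K|y|$. By Corollary \ref{cor-hidden},
$$0=\ip{y}{\E X^*(T)}=|y|^2+\int_t^T\ip{y}{A^\circ\,\E X^*}ds\ge\big(1-K(T-t)\big)|y|^2 .$$
Letting $t\to T$ gives $y=0$.

(iii) Differentiating \eqref{GRE} and $\pi L=0$, we find
$$\ddot P+\dot PA^\circ+A^{\circ\top}\dot P+C^\top\dot PC=0,\qquad \dot PB^\circ=0 .$$
So $\E\ip{\dot PX^*}{X^*}$ is constant in time. As $X^*(T)=0$, we get $\ip{\dot P(t)x}{x}=0$ for all $(t,x)$.

The converse follows from \eqref{M-bounds}, since the energy of $u^*$ is $\tr[N(t)\Lambda_\xi]$.
\end{proof}

When $\cV=\{0\}$ and the data are constant, (H3) can be dropped at the price of an exponent. The singularity at $T$ may then have any order.

\begin{theorem}\label{thm-high}
Let the coefficients of Problem {\rm(SLQ)} be constant, and let {\rm(H2)} hold with a constant $P$. Suppose that $\cV=\{0\}$ and that $\cE(t,x;\cdot)$ has a
zero in $\cU[t,T]$ for every $(t,x)$. Then there is $\beta>0$ such that, for each $a\in[0,1)$, the gains converge to a weak closed-loop optimal strategy
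$\Theta^*$, and for small $\e$,
$$\max_{[0,T']}|\Theta_\e-\Theta^*|\le K'h_\ell^\beta,\qquad \|u_\e-u^*\|^2\le K'h_\ell^\beta|x|^2,\qquad t\le T'<T .$$
Thus the error of the usual perturbation is at most $K'[\log_\ell(1/\e)]^{-\beta}$. The rate is algebraic if $a>0$, or if $G$ is replaced by $G+I$.
The same conclusions hold for a Problem {\rm(MF-SLQ)} as in Proposition \ref{prop-const} with $\cV=\{0\}$.
\end{theorem}

\begin{proof}
{\it Step 1: There is $q\ge0$ such that, for small $\delta$, a control $u=\Theta^\circ X+\pi v$ steers any square-integrable state $\eta$ to zero within time
$\delta$, with energy at most $K\delta^{-q}\E|\eta|^2$.}

By Corollary \ref{cor-hidden}, the system with coefficients $A^\circ,B^\circ,C^\circ,D^\circ$ and control $v$ is null controllable. Fix $\nu\ge1$, replace
$A^\circ$ by $A^\circ+\nu I$, and consider the cost $\E\int(|X|^2+|v|^2)ds$. Its value increases with the horizon and stays bounded. So the value matrix
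converges to an equilibrium of the Riccati equation. Hence there are $U\ge0$ and $F$ with
$$U(A^\circ+B^\circ F)+(A^\circ+B^\circ F)^\top U+(C^\circ+D^\circ F)^\top U(C^\circ+D^\circ F)+2\nu U+I+F^\top F=0 .$$
By the Tarski--Seidenberg theorem, the infimum of $|U|$ over such pairs is a semialgebraic function of $\nu$. It is therefore polynomially bounded at
infinity \cite[Sections 2.2 and 2.6]{BCR}. So there is an integer $k\ge0$ such that, for large $\nu$, some feedback $v=FX$ satisfies
$$\E\int_0^\infty e^{2\nu s}\big(|X|^2+|v|^2\big)ds\le\nu^k\,\E|\eta|^2 ,$$
where time is counted from the start. Take $\nu=\delta^{-2}$. At some deterministic time in $[\delta/2,\delta]$ the second moment of the state is at most
$2\delta^{-2k-1}e^{-1/\delta}\E|\eta|^2\le2^{-2k-1}\E|\eta|^2$, provided that $\delta$ is small. The energy spent is at most $K\delta^{-2k}\E|\eta|^2$.
As in the method of Lebeau and Robbiano \cite{LR}, apply this successively with $\delta/2,\delta/4,\dots$ in place of $\delta$. The total time is at most
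$\delta$, the state tends to zero, and the total energy is at most
$$K\sum_{i\ge1}(2^{-i}\delta)^{-2k}\,2^{-(2k+1)(i-1)}\,\E|\eta|^2\le K\delta^{-2k}\,\E|\eta|^2 .$$

Since the state can be steered to zero strictly before $T$, Lemma \ref{lem-limit} applies for every $a$ and every horizon. The matrix $N(t)$ depends only
on $T-t$. We may thus regard $N$ as a $C^1$ function on $(-\infty,T)$.

\smallskip
{\it Step 2: The estimate of $\Delta$.}
Let $t\le T'$, $|x|=1$, and $h=h_\ell<T-T'$. We have $u_\e=\Theta^\circ X_\e+\pi u_\e+\zeta$ with $\E\int_t^T|\zeta|^2ds\le K'\e$. On $[t,T-h]$ use the control
$\tilde u=\Theta^\circ\tilde X+\pi u_\e$, where $\tilde X$ is its own state. Then
$$\sup_s\E|\tilde X(s)-X_\e(s)|^2\le K'\e,\qquad \E\int_t^{T-h}\omega|\tilde u-u_\e|^2ds\le K'\e h^{-a}\le K'h .$$
By Proposition \ref{prop-cascade} with $p=I$, it follows that
$$\E|\tilde X(T-h)|^2\le K'h,\qquad \E\int_t^{T-h}\omega|\tilde u|^2ds\le\ip{N_\e(t)x}{x}+K'\sqrt h .$$
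Continue $\tilde u$ by the control of Step 1 on $[T-h,T-h+\delta]$, and then by zero. The result is a zero of $\cE$ for the horizon $T+2\delta$. The weight
$(T+2\delta-s)^{-a}$ for this horizon is at most $\omega$ on the first piece and at most $1/\delta$ on the second. Therefore
$$\ip{N(t-2\delta)x}{x}\le\ip{N_\e(t)x}{x}+K'\sqrt h+K'h\,\delta^{-q-1}.$$
Since $|N(t)-N(t-2\delta)|\le K'\delta$, the choice $\delta=h^\beta$ with $\beta=1/(q+2)$ gives $|\Delta(t)|\le K'h^\beta$.
The estimates now follow from \eqref{gain-upper} and \eqref{f-id}. Replacing $G$ by $G+I$ makes the depth zero and preserves the zeros of $\cE$.
The mean-field case follows from Proposition \ref{prop-const}, as in the proof of Theorem \ref{thm-mf}.
\end{proof}

\section{Examples}\label{sec-ex}

In the examples below there is no running cost and the terminal cost is nonnegative. So (H2) holds with the zero solution, and $\Theta^\circ=0$, $\pi=I$.
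The first example shows that the bound $\ell\le n$ is attained.

\begin{example}\label{ex-chain}
Let $m=n$. With the convention $X_{n+1}=0$, consider
$$dX_i=u_i\,ds+\big(X_{i+1}+\E[X_i]\big)dW,\quad 1\le i\le n,\qquad J(t,\xi;u)=\Var[X_1(T)] .$$
For $n=1$ this is Example \ref{ex-intro}. Here $B=\hat B=I$ and $D=\hat D=0$, so (H3) holds. The matrix $C$ is the shift $(Cx)_i=x_{i+1}$, and $\hat C=C+I$ is
invertible. We have $\cV_0''=\R^n$, and \eqref{mf-rec} gives
$$\cV_j'=\{x:\ x_1=\dots=x_{j+1}=0\},\qquad \cV_{j+1}''=\hat C^{-1}\cV_j',\qquad 0\le j\le n-1 .$$
Hence $\cV=\{0\}$ and $\ell=n$. Although only one variance is penalized, every optimal control steers the whole state to zero. By Theorem \ref{thm-mf}, the
gains of the usual perturbation have an error of exact order $1/\log_n(1/\e)$ at each fixed time close to $T$. After $\E|X(T)|^2$ is added to the cost, they
converge to the same strategy at the rate $\e$.
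\end{example}

The second example shows that a large depth does not require a special structure.

\begin{example}
Let $n\ge2$ and $y\in\R^n\setminus\{0\}$. Consider the time-invariant problem
$$dX=(AX+Bu)ds+CX\,dW,\qquad J(t,x;u)=\E\ip{y}{X(T)}^2,$$
where $B$ has rank $n$. Then (H3) holds, and $\cV_j^\perp$ is spanned by $y,C^\top y,\dots,(C^\top)^jy$. So $\ell=n-1$ and $\cV=\{0\}$ whenever the pair
$(y^\top,C)$ is observable. This is the case for an open dense set of matrices $C$, and it is not affected by multiplying $C$ by a small nonzero number.
For $C=0$ the depth is zero. Thus an arbitrarily small generic noise changes the rate from $O(\e)$ to $1/\log_{n-1}(1/\e)$.
If $B$ has smaller rank, $(y^\top,C)$ is observable, and the system is null controllable on every interval $[t,T]$, then Theorem \ref{thm-high} applies.
\end{example}

Finally, Examples 1.1 and 5.1 of \cite{SW} have $\cV_0=\R\times\{0\}$ and $\cV_0=\{0\}$, respectively. Both satisfy (H1)--(H3) and have depth zero.
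This explains why no logarithm appears in them.

\end{document}
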